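# CalmFit: Learning the Mean of a Time Series from Its Calm Spells

Claude

*Autonomous unpublished manuscript*

## Abstract

The forecasting method ProbRes fits a conditional mean and then models volatility by an autoregression of the log-squared residuals. We ask how accurately the mean can be learned when such a volatility model is true. For a linear log-volatility recursion and an $\alpha$-smooth mean with $q$ lags, the local minimax rate at a regular state $z$ is

$$T^{-\alpha\chi/(\alpha+q\chi)},\qquad \chi=\max_{0\le i\le k}\psi_i .$$

Here $\psi_0=1,\psi_1,\dots$ is the impulse response of the log-residuals, and $k$ is the number of steps for which the noise-free dynamics can be run backwards from $z$. The exponent is therefore a step function of the state. Even with Gaussian innovations, it exceeds the classical $\alpha/(2\alpha+q)$, and it can approach the noise-free value $\alpha/q$. We construct an estimator, CalmFit, that attains the rate without knowing $k$ and without logarithmic loss.

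## 1 Introduction

Probabilistic forecasts of financial and industrial series are often assembled from a mean model and a volatility model. In ProbRes, proposed by Wang, Zhang and Wang [1], a point forecaster is fitted to the data, a second point forecaster is fitted to the logarithms of the squared residuals, and the normalized residuals are resampled. The mean is fitted once, on the grounds that the volatility does not bias it.

The volatility does, however, carry information about the mean. If the log-squared residuals follow an autoregression with positive impulse response, one very small innovation starts a calm spell. During that spell the series follows its noise-free dynamics almost exactly. How much can be learned about the mean from these spells, and at which states?

The answer depends jointly on the two models. The volatility model determines how quiet the series is $i$ steps into a spell. The mean model determines where the series can be by then. Table 1 gives an example in which the mean is analytic, the innovations are Gaussian, and three different optimal rates occur on three parts of the line.

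**Table 1.** Optimal pointwise rates under smoothness $\alpha=2$ for $x_t=\tanh(x_{t-1})+\zeta_t$, where $\zeta_t=|\zeta_{t-1}|^{1.4}|\zeta_{t-2}|^{-0.49}\eta_t$. Countably many states are excepted, and exponents are rounded. The classical rate is $T^{-0.4}$.

| State $z$ | $\lvert z\rvert>1$ | $\tanh 1<\lvert z\rvert<1$ | $\lvert z\rvert<\tanh 1$ |
|---|---|---|---|
| Rate | $T^{-0.667}$ | $T^{-0.824}$ | $T^{-0.847}$ |

The contributions are as follows.

- **Exact local rates:** We prove matching upper and lower bounds. The exponent changes only across the boundaries of the iterated images of the noise-free map.
- **One estimator for all regular states:** CalmFit needs no pilot fit, no volatility fit and no knowledge of the innovation density.
- **Arbitrarily fast parametric rates:** For a linear mean, the optimal exponent is the peak of the impulse response. It is at least $1$ and can be arbitrarily large in a stationary model.

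## 2 Related work and motivations

**Mean and volatility estimation.** The classical pointwise rate is $T^{-\alpha/(2\alpha+q)}$ [2]. Smoothing methods for heteroskedastic autoregressions have rates of this kind [3, 4], and root-$T$ theory is available for nonlinear AR–GARCH models [5]. The effect of an unknown mean on variance estimation is studied in [6]; our question goes in the opposite direction. Recent minimax theory for nonparametric GARCH [7] assumes a zero mean and a volatility bounded below.

**Log-ARCH models.** The volatility recursion below goes back to Geweke, Pantula and Milhøj. Francq, Wintenberger and Zakoïan [8] give its history and prove root-$T$ asymptotics for its coefficients in a model with no mean. They also point out that one tiny innovation produces persistently small volatility, which is the feature we exploit.

**Nonregular estimation.** Density singularities are known to allow fast location estimation [9]. The closest rate results concern regression with one-sided errors [10, 11]. Their rate coincides with ours for $q=1$ when the sharpness index of the errors is $1/\chi$. That index is an assumption there, whereas here the errors are two-sided and the index comes from the dynamics. Sarantsev [12] obtains fast rates for a mean from independent data whose variances are observed and can be very small. Our variances are unobserved and depend on the unknown mean. To our knowledge, the dependence of the rate on backward orbits has not been identified before.

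CalmFit borrows the search for a tight subset of observations from mode estimation [13], least median of squares [14] and heteroskedastic mean estimation [15]. It adds a comparison of what happens after those observations.

**Motivation for studying the mean.** Suppose the mean is wrong by $\Delta$. Then a residual smaller than $|\Delta|/(H+1)$ is overstated by a factor of at least $H$ before its logarithm enters the volatility model. At a fixed volatility, the probability of this event is of order $|\Delta|$. Errors in the mean thus cause gross errors in the volatility inputs with a probability that is first order in their size.

## 3 Mean estimation from calm spells (CalmFit)

### 3.1 Model

Let $X_t=(x_{t-1},\dots,x_{t-q})$, with $X_1$ fixed. We observe $x_1,\dots,x_T$ from

$$x_t=F(X_t)+\zeta_t,\qquad \zeta_t=\sigma_t\eta_t,\qquad \log\sigma_t=a_0+\sum_{i\ge1}a_i\log|\zeta_{t-i}|, \tag{1}$$

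where the $\eta_t$ are i.i.d. With finitely many nonzero $a_i$, this is the univariate model of [1] with a linear autoregression for the log-squared residuals. Infinitely many lags cover symmetric log-GARCH models as well.

Define the impulse response by $\sum_{i\ge0}\psi_iw^i=(1-\sum_{i\ge1}a_iw^i)^{-1}$. We take the stationary residual process, for which

$$\sigma_t=\bar\sigma\prod_{i\ge1}|\eta_{t-i}|^{\psi_i},\qquad |\zeta_t|=\bar\sigma\prod_{i\ge0}|\eta_{t-i}|^{\psi_i}, \tag{2}$$

with a constant $\bar\sigma>0$. The noise-free map, or skeleton [16], is

$$\Phi(y)=(F(y),y_1,\dots,y_{q-1}).$$

Define the *depth* and the *index* of a state $z\in\mathbf R^q$ by

$$k(z)=\sup\{l\ge0:z\in\Phi^l(\mathbf R^q)\},\qquad \chi(z)=\max_{0\le i\le k(z)}\psi_i. \tag{3}$$

The depth may be infinite, and $\chi(z)\ge\psi_0=1$.

### 3.2 Estimation stage

Vectors carry the maximum norm. Put $r=\lceil\alpha\rceil-1$.

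> **Algorithm 1 (CalmFit).**
>
> **Require:** data, a state $z$, smoothness $\alpha$, integers $m,N$, and $\gamma>0$.
>
> 1. Consider triples $(S,h,\Pi)$, where $S$ consists of $N$ multiples of $2m$ in $[1,T-m]$, the width $h\le1/\log T$ is an integer power of two, and $\Pi$ is a polynomial of degree at most $r$. Call the triple a *bundle* if
> $$\|X_t-z\|\le h\quad\text{and}\quad |x_t-\Pi(X_t)|\le h^\alpha\qquad\text{for all }t\in S.$$
> 2. Define its *spread* as $\tau=\max_{t\in S}x_{t+m}-\min_{t\in S}x_{t+m}$.
> 3. Select a bundle minimizing $h\tau^\gamma$.
>
> **Return** $\widehat F(z)=\Pi(z)$, or $0$ if there is no bundle.

**Remark 3.1.** The constants $m,N,\gamma$ do not change with $T$, $z$, $F$ or the innovation law. It suffices that $m$ is large, $\gamma$ is small, and $N$ is large given these two. Appendix A gives thresholds in terms of $(\psi_i)$, $\alpha$ and $q$.

## 4 Theoretical justification

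We first explain the rate informally and then state the theorem.

### 4.1 Further discussion of Section 3

An innovation of size $\delta$ occurs with probability of order $\delta$. By (2), the residual $i$ steps later has size $\delta^{\psi_i}$. The residuals in between are small too, so the state is then close to $\Phi^i(\mathbf R^q)$. It can be near $z$ only if $i\le k(z)$.

A window of width $h$ around $z$ therefore contains about $Th^q\delta$ observations with noise $\delta^{\chi}$. Setting this number to one and the noise to $h^\alpha$ gives the rate.

These observations are not labelled, and when $\chi=1$ they need not form a denser cluster than the others. They can be recognized afterwards. Smaller residuals start quieter spells, so trajectories that lie closer to the graph of $F$ at time $t$ tend to be closer to one another at time $t+m$. The spread in Algorithm 1 measures this.

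### 4.2 Optimality of the estimator

Fix a mean $F_0$ with skeleton $\Phi_0$. Call $z$ *regular* if the following hold for every $l\ge0$.

- **(R1)** $D\Phi_0^l(y)$ is invertible whenever $\Phi_0^l(y)=z$.
- **(R2)** Some neighborhood of $z$ has bounded preimage under $\Phi_0^l$.
- **(R3)** Every $y$ with $\Phi_0^l(y)=z$ can be reached from some state in $q$ steps of $x_t=F_0(X_t)+\zeta_t$ with all $q$ residuals nonzero.

The assumptions are listed in Appendix A. They require light-tailed innovations, a positive impulse response without ties above level one, and a mean that is a bounded smooth perturbation of a stable linear one. Write $\mathcal H_\rho=\{F:\|F-F_0\|_{C^\alpha}\le\rho\}$.

**Theorem 4.1.** *Suppose Assumptions 1–3 hold and $z$ is regular. Let $\chi$ be its index under $F_0$, and put*

$$\varepsilon_T=T^{-\alpha\chi/(\alpha+q\chi)}.$$

*(a) For all sufficiently small $\rho>0$, CalmFit with constants as in Appendix A satisfies*

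$$\lim_{K\to\infty}\limsup_{T\to\infty}\sup_{F\in\mathcal H_\rho}\mathbf P_F\big(|\widehat F(z)-F(z)|>K\varepsilon_T\big)=0.$$

*(b) If the innovations are Gaussian, then for every $\rho>0$,*

$$\lim_{c\downarrow0}\liminf_{T\to\infty}\inf_{\widetilde F}\sup_{F\in\mathcal H_\rho}\mathbf P_F\big(|\widetilde F-F(z)|\ge c\,\varepsilon_T\big)\ge\tfrac12.$$

*The infimum is over all estimators, including those that know $(a_i)$ and the innovation law.*

**Remark 4.2.** Conditions (R1) and (R3) hold for almost every $z$. So does (R2) if the bounded part of $F_0$ has a limit at infinity, or if $q=1$ and it has limits at $\pm\infty$. See Appendix B.

**Corollary 4.3.** *Suppose Assumptions 1–3 hold with $F_0(y)=\phi_0+\sum_{i=1}^q\phi_iy_i$ and $\phi_q\ne0$. Let $\psi^*=\max_i\psi_i$. For every $\psi'<\psi^*$, the coefficients $\phi_i$ can be estimated with error $O_p(T^{-\psi'})$. With Gaussian innovations, changing $\phi_0$ by $o(T^{-\psi^*})$ changes the law of the data by $o(1)$ in total variation.*

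## 5 Examples

**Log-ARCH(1) and log-GARCH(1,1).** Take $a_i=ab^{i-1}$ with $a>0$, $b\ge0$ and $a+b<1$. Then $\psi_i=a(a+b)^{i-1}<1$ for $i\ge1$. The rate is $T^{-\alpha/(\alpha+q)}$ at every regular state, however weak the feedback.

**A hump-shaped response.** Take $a_1=2\lambda$, $a_2=-\lambda^2$ and no further lags, so that $\psi_i=(i+1)\lambda^i$. Assumption 2 holds for all but countably many $\lambda\in(0,1)$. Table 1 uses $\lambda=0.7$, for which the successive records are $1$, $1.4$ and $1.47$. As $\lambda\uparrow1$, the number of different rates for $F_0=\tanh$ grows without bound. The best exponent tends to $\alpha$, the exponent for interpolation without noise.

## 6 Discussion

An autoregression of log-squared residuals changes the optimal rate for the conditional mean. The gain at a state is governed by the quietest stage of a calm spell at which that state can still be visited.

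**Limitations and Future Work.** The results concern univariate series with linear log-volatility. They rely on volatility having no positive floor, so they lie outside the assumptions of the resampling theorem in [1]. CalmFit is a search of order $T^N$, and its constants can be very large when the feedback is weak. We do not claim that it is practical, and we report no experiments. Nonlinear volatility modules, heavy-tailed innovations and critical values of the skeleton are not covered here.

## Appendix A. Proof of Theorem 4.1

**Assumptions.**

1. The $\eta_t$ are i.i.d. with mean zero and a continuous, everywhere positive density $p$. For every $M$, $p(u)=O(|u|^{-M})$ as $|u|\to\infty$.

2. We have $\sum_i|a_i|<\infty$ and $1-\sum_{i\ge1}a_iw^i\ne0$ for $|w|\le1$, so $\sum_i|\psi_i|<\infty$ by Wiener's lemma. The $\psi_i$ are positive and eventually nonincreasing. Those that are at least $1$ are distinct.

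3. We have $F_0(y)=\sum_{i=1}^q\phi_iy_i+f_0(y)$, where $1-\sum_{i=1}^q\phi_iw^i\ne0$ for $|w|\le1$ and $f_0\in C^\alpha(\mathbf R^q)$ with $\alpha>1$. Here $C^\alpha$ consists of functions with bounded derivatives of orders $0,\dots,r$, whose $r$th derivatives are $(\alpha-r)$-Hölder.

**Constants.** Let $\psi^*=\psi_{j^*}$ be the largest $\psi_i$. Choose, in this order:

- $\omega\in(0,1/(3r)]$ such that $\psi_i\le(1-3\omega)\psi_l$ whenever $\psi_l\ge1$ and $\psi_i<\psi_l$, and put $\beta_0=\omega/\psi^*$;
- an integer $n_1\ge q\sum_i\psi_i/\omega$, and put $n=j^*+n_1+2q$;
- any $m>n$ such that $\alpha\psi_l\le1$ and $\psi_l=\min_{i\le l}\psi_i$ for all $l\ge m$;
- any $0<\gamma\le\beta_0/(q+\alpha+1)$;
- any $N>1+\max\{2(q+\alpha),\,4\binom{q+r}{q}/(\gamma\psi_m)\}$.

Let $k$ be the depth of $z$ under $F_0$, and let $j\le\min(k,j^*)$ satisfy $\psi_j=\chi$. Put

$$\nu=q+\alpha/\chi,\qquad \kappa=\alpha\psi_{m+j}/\chi\le1,\qquad h_T=T^{-1/\nu},$$

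so that $\varepsilon_T=h_T^\alpha$. Write $\mathcal G_t=\sigma(\eta_s:s<t-n)$, let $B(z,h)$ be the closed ball, and let $\Pi_F$ be the Taylor polynomial of $F$ of degree $r$ at $z$. Below, $\rho$ is sufficiently small. Constants $c,C$ are uniform over $F\in\mathcal H_\rho$ and do not depend on $t$ or $T$.

### A.1 Where calm observations fall

**Lemma A.1.** *Let $l\le n$, and let $\Psi$ be the map from $X_{t-l}$ to $X_t$ when the $l$ intervening residuals are fixed numbers in $[-2\rho,2\rho]$. For $g\ge0$ supported in $B(z,\rho)$, we have $\int g\circ\Psi\le C\int g$, and $g\circ\Psi=0$ if $l>k$. Moreover, if $\Phi_0^l(y)=z$, then any given neighborhood of $y$ contains a solution of $\Psi(y')=z$ once $\rho$ is small enough.*

*Proof.* The derivative $D\Phi_0$ is bounded and uniformly continuous. Hence $\Psi\to\Phi_0^l$ and $D\Psi\to D\Phi_0^l$ uniformly as $\rho\to0$.

By (R1) and (R2), $z$ has finitely many preimages under $\Phi_0^l$, and none if $l>k$. Outside small balls around them, $\Phi_0^l$ stays a positive distance from $z$, and so does $\Psi$. On each ball, $D\Psi$ is close to a fixed invertible matrix. By the inverse function theorem, $\Psi$ is injective there, has Jacobian bounded away from zero, and takes the value $z$. A change of variables finishes the proof. ∎

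The next lemma links depth to volatility. Define $\Xi_t=\prod_{i\ge1}|\eta_{t-i}|^{\psi_{m+i}}$.

**Lemma A.2.** *Fix $\beta\in[0,\beta_0]$, and put $b=\beta\psi_m$ and $\theta=(1-\beta\psi_{m+j})/\chi$. There is an integrable $Y_t$, given by a fixed function of $(\eta_{t-i})_{i>n}$, such that*

$$\mathbf E\Big[g(X_t)\min(1,\epsilon/\sigma_t)^{1-b}\,\Xi_t^{-\beta}\,\Big|\,\mathcal G_t\Big]\le Y_t\,\epsilon^\theta\int g$$

*for all $t>n$, $\epsilon>0$, $F\in\mathcal H_\rho$ and $g\ge0$ supported in $B(z,\rho)$.*

*Proof.* Write $W=\min(1,\epsilon/\sigma_t)^{1-b}\Xi_t^{-\beta}$. Given $\mathcal G_t$, both $X_t$ and $W$ are functions of $\zeta=(\zeta_{t-n},\dots,\zeta_{t-1})$.

*Step 1: separating position from scale.* At the cost of a constant factor, replace the density of $\eta_{t-n},\dots,\eta_{t-1}$ by $\bar p(u)\propto(1+|u|)^{-M}$, with $M$ chosen in Step 3. Write $\bar{\mathbf E}$ for the resulting conditional expectation. The density of $\zeta$ is then $\prod_s\bar p(\zeta_s/\sigma_s)/\sigma_s$.

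Multiplying each $\zeta_s$ by some $\xi_s\in[1,2]$ changes every $\sigma_s$ and $|\eta_s|$ by a bounded factor. It therefore changes this density and $W$ by bounded factors. Substitute $\zeta\mapsto\xi\zeta$ coordinatewise, and average over independent $\xi_s$ uniform on $[1,2]$. This gives

$$\mathbf E[g(X_t)W\mid\mathcal G_t]\le C\,\bar{\mathbf E}\big[W(\zeta)\,\mathbf E_\xi\, g(X_t(\xi\zeta))\big]. \tag{4}$$

*Step 2: averaging over $\xi$.* Suppose $0\le l\le n-q$ and $|\zeta_{t-1}|,\dots,|\zeta_{t-l}|\le\rho$. Fix all $\xi_s$ except those with $t-l-q\le s<t-l$. The map from these $q$ residuals to $X_{t-l}$ is triangular and preserves volume. Thus $X_{t-l}$ has density at most

$$J_l=\prod_{s=1}^q|\zeta_{t-l-s}|^{-1}.$$

By Lemma A.1, $\mathbf E_\xi\, g(X_t(\xi\zeta))\le CJ_l\int g$, and the left side vanishes if $l>k$.

Take the largest such $l$. We may assume $l\le k$. We claim that $J_l$ can be replaced by a constant multiple of one of finitely many fixed products $H=\prod_{i\ge1}|\eta_{t-i}|^{e_i}$ satisfying

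$$\sum_i|e_i|<\infty,\qquad e_j\ge0\ \text{ if }j\ge1,\qquad e_i-\psi_i/\chi\ge-1+2\omega\ \text{ for }i\ne j. \tag{5}$$

If $l<n-q$, then $|\zeta_{t-l-1}|>\rho$, so $J_l\le\rho^{-n_2}|\zeta_{t-l-1}|^{n_2}J_l$ for any $n_2>0$. By (2), with $\psi_i=0$ for $i<0$, the right side has exponents

$$e_i=n_2\psi_{i-l-1}-\sum_{s=1}^q\psi_{i-l-s}.$$

For $i\le l$ we have $e_i=0$. Since $l\le k$, we also have $\psi_i/\chi\le1-3\omega$ for these $i$, unless $i=j$. For $i>l$, the positivity and decay of $\psi$ let us fix $n_2$ so that $e_i\ge\psi_i-\omega$ for all such $i$ and all $l\le n$. This proves (5) in this case.

If $l=n-q$, then $k\ge j^*$, so $j=j^*$. The bound also holds with each of $J_{j^*},\dots,J_{j^*+n_1-1}$, and hence with their geometric mean. The exponents of that mean vanish for $i\le j^*$ and are at least $-q\sum_i\psi_i/n_1\ge-\omega$ elsewhere. Again (5) holds.

*Step 3: averaging over the innovations.* Choose $M$ larger than $1+\sup_ie_i$ for every $H$. If $j=0$, then $\theta=1-b$ and $W\le(\epsilon/\sigma_t)^\theta\Xi_t^{-\beta}$.

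If $j\ge1$, write $\sigma_t=|\eta_{t-j}|^\chi\sigma'$ and integrate over $\eta_{t-j}$ first. The function $|u|^{e_j}\bar p(u)$ is bounded, and by scaling,

$$\int_0^\infty\min\Big(1,\frac{\epsilon}{\sigma'u^\chi}\Big)^{1-b}u^{-\beta\psi_{m+j}}\,du=C(\epsilon/\sigma')^\theta.$$

The integral converges because $\beta\psi_{m+j}\le\omega$ and $\chi(1-b)>\chi(1-3\omega)\ge\psi_0=1$.

In both cases,

$$\bar{\mathbf E}[WH]\le C\epsilon^\theta\,\bar{\mathbf E}\prod_{i\ge1,\ i\ne j}|\eta_{t-i}|^{e_i-\theta\psi_i-\beta\psi_{m+i}}.$$

By (5), these exponents are absolutely summable and lie in $[-1+\omega,M-1)$. The factors with $i\le n$ integrate to constants. The product over $i>n$ is integrable, because $\log\mathbf E|\eta_0|^e\le C|e|$ on compact subsets of $(-1,\infty)$. Summing over the finitely many $H$ in (4) defines $Y_t$. ∎

### A.2 False and true bundles

For a polynomial $Q$ of degree at most $r$, put

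$$\|Q\|=\sup_{[-1,1]^q}|Q|,\qquad \Pi_{h,Q}(y)=\Pi_F(y)+h^\alpha Q((y-z)/h).$$

**Lemma A.3.** *Let $t>n$, $h\le\rho$, $\tau>0$ and $\beta\in[0,\beta_0]$, and let $\mu$ be $\mathcal G_t$-measurable. Given $\mathcal G_t$, the event*

$$\|X_t-z\|\le h,\qquad |x_t-\Pi_{h,Q}(X_t)|\le2h^\alpha,\qquad |x_{t+m}-\mu|\le\tau \tag{6}$$

*has probability at most*

$$CY_t\,h^\nu(\tau/h^\kappa)^\beta(1+\|Q\|)^{-\beta\psi_m}.$$

*For $\beta=0$, the bound holds without the third condition.*

*Proof.* Given the past of time $t+m$, the third condition has probability at most $C(\tau/\sigma_{t+m})^\beta$. Using (2) to integrate out $\eta_{t+1},\dots,\eta_{t+m-1}$ leaves $C\tau^\beta|\eta_t|^{-b}\Xi_t^{-\beta}$.

Put $\epsilon=h^\alpha$ and $\Delta=(\Pi_{h,Q}-F)(X_t)$. Integration over $\eta_t$ gives

$$\int_{|\sigma_tu-\Delta|\le2\epsilon}|u|^{-b}p(u)\,du\le C(1+|\Delta|/\epsilon)^{-b}\min(1,\epsilon/\sigma_t)^{1-b}.$$

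Indeed, if $|\Delta|\le4\epsilon$, the domain lies in $|u|\le6\epsilon/\sigma_t$. Otherwise it has length $4\epsilon/\sigma_t$ and lies in $|u|\ge|\Delta|/(2\sigma_t)$, and we use $|u|^{-b}p(u)\le C\min(|u|^{-b},|u|^{-1})$.

Now apply Lemma A.2 with $g=\mathbf 1_{B(z,h)}(1+|\Pi_{h,Q}-F|/\epsilon)^{-b}$. Since $|F-\Pi_F|\le C\epsilon$ on $B(z,h)$,

$$\int g\le Ch^q\int_{[-1,1]^q}(1+|Q|)^{-b}.$$

The Brudnyi–Ganzburg inequality [17] states that $\{|Q|\le u\|Q\|\}$ occupies at most a fraction $4qu^{1/r}$ of the cube when $Q\ne0$. As $b<1/r$, the last integral is at most $C(1+\|Q\|)^{-b}$. Finally, $q+\alpha\theta=\nu-\beta\kappa$. ∎

**Lemma A.4.** *There are events $G_t$ of probability at least $1/2$, given by a fixed condition on $(\eta_{t-i})_{i>n}$, with the following property. On $G_t$, for $t>n$ and small $h$, the event*

$$\|X_t-z\|\le Ch,\quad |x_t-\Pi_F(X_t)|\le Ch^\alpha,\quad |x_{t+m}-F(\Phi^m(z))|\le Ch^\kappa \tag{7}$$

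*has probability at least $ch^\nu$ given $\mathcal G_t$.*

*Proof.* By Assumption 3, $\|X_s\|\le V_s:=C(1+\sum_{i\ge1}\lambda^i|\zeta_{s-i}|)$ for some $\lambda<1$. Let $G_t$ require that $V_{t-n}\le C_0$, and that the innovations before time $t-n$ contribute at most $C_0$ in modulus to each of $\log\sigma_{t-n},\dots,\log\sigma_{t+m}$. For large $C_0$, it has probability at least $1/2$.

Choose $y$ with $\Phi_0^j(y)=z$. By (R3), there are a cube $U$ around $y$ and a cube $U'$ such that every $q$-step passage from $U'$ to $U$ has residuals bounded away from zero. Put $\delta=h^{\alpha/\chi}$. Describe the path by the coordinates

$$(x_{t-n},\dots,x_{t-j-1};\ \zeta_{t-j},\dots,\zeta_{t+m}),$$

which are a volume-preserving image of the residuals. Impose three restrictions.

1. Require $X_{t-j-q}\in U'$, all earlier coordinates in $[0,1]$, and $|\zeta_s|\ge c$ for $t-n\le s<t-j-q$. Each residual is one coordinate minus a function of the earlier ones. For small $c$, the last requirement therefore removes at most half of the volume.
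2. Require $\zeta_{t-j+i}\in[\delta^{\psi_i},2\delta^{\psi_i}]$ for $0\le i\le j+m$.
3. Require $X_{t-j}\in B(y',h)\subset U$. Here $y'$ solves $\Psi(y')=z$ for the residuals $\zeta_{t-j},\dots,\zeta_{t-1}$, as in Lemma A.1.

The resulting set has volume at least $ch^q\prod_{i=0}^{j+m}\delta^{\psi_i}$. Solving (2) successively for the innovations shows that, on this set, $|\eta_{t-j}|\asymp\delta$ and $|\eta_s|\asymp1$ for the other $s\in[t-n,t+m]$. The conditional density therefore satisfies

$$\prod_s\frac{p(\eta_s)|\eta_s|}{|\zeta_s|}\ge c\,\delta\prod_{i=0}^{j+m}\delta^{-\psi_i}.$$

So the set has probability at least $c\delta h^q=ch^\nu$.

On this set, the first two bounds in (7) follow from the Lipschitz continuity of $\Psi$, Taylor's theorem and $|\zeta_t|\le2\delta^\chi=2h^\alpha$. The third quantity is at most $C(h+\max_{0\le i\le m}\delta^{\psi_{j+i}})$. By the choice of $m$, this is at most $Ch^\kappa$. ∎

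### A.3 The upper bound

Times now range over the multiples of $2m$ in $[1,T-m]$. Since $m>n$, the events (6) and (7) belong to $\mathcal G_{t+2m}$. For any events $E_t\in\mathcal G_{t+2m}$, put

$$Z=\sum_t\mathbf 1_{E_t},\qquad \Lambda=\sum_t\mathbf P(E_t\mid\mathcal G_t).$$

Successive conditioning gives $\mathbf E\exp\{uZ-(e^u-1)\Lambda\}\le1$ for every real $u$, as in [18]. Taking $u=-1$, and then $e^u=1+1/\lambda$, yields

$$\mathbf P(Z<N,\ \Lambda\ge\lambda)\le e^{N-\lambda/2},\qquad \mathbf P(Z\ge N-1,\ \Lambda\le\lambda)\le e\lambda^{N-1}. \tag{8}$$

The same bounds hold given $\mathcal G_{t_0+2m}$ for the sums over $t>t_0$.

*Step 1: a bundle with a small score exists.* By the ergodic theorem, $G_t$ holds at a quarter of the times or more, with probability tending to one. Apply Lemma A.4 with $h=Lh_T$, followed by (8). With probability at least $1-e^{N-cL^\nu}-o(1)$, at least $N$ times satisfy (7).

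Together with $\Pi_F$, any $N$ of these times form a bundle of width at most $CLh_T$ and spread at most $C(Lh_T)^\kappa$. The selected bundle then has $h\tau^\gamma\le L'h_T^{1+\kappa\gamma}$, for some $L'$ depending on $L$. Writing $v=h/h_T$, this becomes

$$\tau\le\tau_h:=(L'/v)^{1/\gamma}h_T^\kappa. \tag{9}$$

*Step 2: bundles satisfying (9) are accurate.* Fix a lattice $\mathcal Q$ that is $1$-dense, for the norm $\|\cdot\|$, among the polynomials of degree at most $r$. The polynomial of any bundle of width $h$ is within $h^\alpha$ of some $\Pi_{h,Q}$, $Q\in\mathcal Q$, on $B(z,h)$. Call $(h,Q)$ the type of the bundle.

Let $t_0$ be the first time in a bundle of this type that satisfies (9). It satisfies the first two conditions of (6). By Lemma A.3 with $\beta=0$, the expected number of such times is at most $CTh^\nu=Cv^\nu$.

The other $N-1$ times satisfy (6) with $\mu=x_{t_0+m}$ and $\tau=\tau_h$. Note that

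$$Th^\nu(\tau_h/h^\kappa)^\beta=(L')^{\beta/\gamma}\,v^{\nu-\beta/\gamma-\beta\kappa}.$$

For $v\ge1$, take $\beta=\beta_0$, so that the exponent of $v$ is at most $-1$. For $v<1$, take $\beta=\gamma/4$, so that it is at least $1/2$.

By the ergodic theorem, $\sum_tY_t\le CT$ for both values of $\beta$ on an event $\Omega_T$ of probability tending to one. This event does not depend on $F$, $h$ or $Q$. On $\Omega_T$, Lemma A.3 bounds the sum of the conditional probabilities over $t>t_0$ by

$$\lambda(v,Q)=C_L\min(v,1/v)^{1/2}(1+\|Q\|)^{-\gamma\psi_m/4}.$$

Apply (8) conditionally and sum over $t_0$. The probability that $\Omega_T$ holds and some bundle of type $(h,Q)$ satisfies (9) is at most

$$C_L'\,v^\nu\min(v,1/v)^{(N-1)/2}(1+\|Q\|)^{-(N-1)\gamma\psi_m/4}.$$

The values of $v$ lie in a geometric progression with ratio two, and $\mathcal Q$ has rank $\binom{q+r}{q}$. By the choice of $N$, the sum of this bound over all types with $v>R$ or $\|Q\|>R$ tends to zero as $R\to\infty$, uniformly in $T$ and $F$.

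For every remaining type, $|\Pi(z)-F(z)|\le(R+1)R^\alpha h_T^\alpha$. Letting $T\to\infty$, then $R\to\infty$, then $L\to\infty$ proves (a). ∎

### A.4 The lower bound

**Lemma A.5.** *Let the innovations be Gaussian, and let $\mathbf P_0,\mathbf P_1$ be the laws of the data under the means $F_0,F_1$. Put $\Delta_t=(F_1-F_0)(X_t)$ and $\ell_t=\min(1,|\Delta_t|/\sigma_t)$. Then*

$$\mathrm{TV}(\mathbf P_0,\mathbf P_1)\le C\sqrt{\Gamma},\qquad \Gamma=\sum_{t=1}^T\mathbf E_0\ell_t.$$

*Proof.* Add $(\zeta_s)_{s\le0}$ to the data. Its law is the same under both means, and adding it can only increase the distance. Let $\zeta_t,\sigma_t$ be computed from the path using $F_0$, and let $\sigma_t'$ be computed using $F_1$.

Put $d_t=\min(1,|\Delta_t/\zeta_t|)$ and $A=1+\sum_{i\ge1}|a_i|$. Since $\int\min(1,w^2/u^2)\,du=4|w|$, we have $\mathbf E_0d_t^2\le C\,\mathbf E_0\ell_t$.

Call $t$ *good* if $\ell_t<1$ and $d_s\le1/(2A)$ for all $1\le s<t$. This is determined before time $t$. Let $D$ be the event that some $t\le T$ is not good. Markov's inequality gives $\mathbf P_0(D)\le C\Gamma$.

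At a good time,

$$|\log(\sigma_t'/\sigma_t)|\le2\sum_{1\le i<t}|a_i|d_{t-i}\le1.$$

By Cauchy–Schwarz, the Kullback–Leibler divergence between the two Gaussian transition laws is then at most $C(\ell_t^2+\sum_{1\le i<t}|a_i|d_{t-i}^2)$.

Let $\mathbf P'$ use the transitions of $\mathbf P_1$ at good times and those of $\mathbf P_0$ otherwise. The chain rule gives $\mathrm{KL}(\mathbf P_0\|\mathbf P')\le C\Gamma$. The laws $\mathbf P'$ and $\mathbf P_1$ agree outside $D$, so

$$\mathrm{TV}(\mathbf P',\mathbf P_1)\le\mathbf P'(D)\le\mathbf P_0(D)+\mathrm{TV}(\mathbf P_0,\mathbf P').$$

Pinsker's inequality now gives $\mathrm{TV}(\mathbf P_0,\mathbf P_1)\le C(\Gamma+\sqrt\Gamma)$. This suffices because the distance is at most one. ∎

To prove (b), take a smooth $\varphi$ supported in $[-1,1]^q$ with $0\le\varphi\le1=\varphi(0)$. Set

$$F_1(y)=F_0(y)+2c\,h_T^\alpha\,\varphi((y-z)/h_T).$$

For small $c$, this lies in $\mathcal H_\rho$. The first $n$ terms of $\Gamma$ tend to zero by dominated convergence. Lemma A.2 with $\beta=0$ bounds the others, so

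$$\Gamma\le o(1)+CTh_T^q(2c\,h_T^\alpha)^{1/\chi}\le o(1)+Cc^{1/\chi},$$

with $C$ independent of $c$. Since $F_1(z)-F_0(z)=2c\,\varepsilon_T$, every estimator errs by at least $c\,\varepsilon_T$ with probability at least $\{1-\mathrm{TV}(\mathbf P_0,\mathbf P_1)\}/2$ under one of the two means. Lemma A.5 proves (b). ∎

## Appendix B. Proofs of Remark 4.2 and Corollary 4.3

*Proof of Remark 4.2.* Sard's theorem gives (R1) almost everywhere.

From a fixed starting state, the map from $q$ residuals to the final state is a volume-preserving bijection. The states that cannot be reached with nonzero residuals thus form a null set. Its images under the Lipschitz maps $\Phi_0^l$ are also null, which gives (R3).

For (R2), suppose $\|y^{(s)}\|\to\infty$ and $\Phi_0(y^{(s)})\to w$. Then only the last coordinate of $y^{(s)}$ diverges, which forces $\phi_q=0$. Also, $w_1-\sum_{i=1}^{q-1}\phi_iw_{i+1}$ is a limit of $f_0$ at infinity. Hence $w$ lies in a fixed set $\mathcal N$ consisting of at most two hyperplanes.

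If (R2) fails at $z$, some divergent sequence has $\Phi_0^l(y^{(s)})\to z$. Pass to a subsequence along which each intermediate iterate either converges or tends to infinity. The first convergent iterate has its limit in $\mathcal N$. Thus $z$ lies in the null set $\bigcup_{i\ge0}\Phi_0^i(\mathcal N)$. ∎

*Proof of Corollary 4.3.* Since $\phi_q\ne0$, the skeleton is a bijection, and every state has index $\psi^*$. Draw $q+1$ states independently from a Gaussian law. Almost surely they are regular and affinely independent. Choose $\alpha>1$ with $\alpha\psi^*/(\alpha+q\psi^*)>\psi'$, apply Theorem 4.1(a) at these states, and interpolate affinely.

For the converse, Step 3 of Lemma A.2 with $H=1$, $\beta=0$ and $j=j^*$ gives $\mathbf E\min(1,\epsilon/\sigma_t)\le C\epsilon^{1/\psi^*}$. Apply Lemma A.5 with $\Delta_t\equiv\epsilon=o(T^{-\psi^*})$. ∎
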